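# Training Time Lower Bounds for Deep Neural Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory-based generalization bounds guarantee a small test error for a deep ReLU network of any width, provided that training fits the data quickly. We show that this proviso can fail at all widths, including widths large enough for exhaustive search. We give an explicit target on a sphere of dimension $d+1$ that networks with two hidden layers and polynomial norm approximate to any accuracy. For every width, and every depth up to order $d/\log d$, population gradient flow from Gaussian hidden weights and zero output weights needs time $2^{\Omega(d)}$ to improve noticeably on the zero predictor. The bound extends to GD and SGD on sufficiently large training sets. For Langevin dynamics with polynomially many samples, the time needed is exponential in the width. No complexity assumption is used.

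## 1 Introduction

Wang and Ma [1] bound the generalization gap of a deep ReLU network by a power of its cumulative training loss, divided by $\sqrt n$. Width does not enter. Their bound is a posteriori: it becomes a learning guarantee only if the loss actually falls in moderate time. Since width is free, it is natural to hope that enough of it supplies the missing half. *If a deep network of small norm computes the target, does gradient descent on some sufficiently wide network fit it quickly?*

For one hidden layer there is good evidence that it does. An exponentially wide layer contains a neuron near every direction, and the useful neurons grow exponentially fast. This mechanism underlies the mean-field convergence theorem of Chizat and Bach [2] and the polynomial-time guarantee for a perturbed flow of Wei et al. [3]. The usual hardness arguments do not exclude a similar theorem for deep targets, because a network of unlimited width has unlimited computing power.

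We prove that the answer is no, already for targets with two hidden layers. Near its initialization a wide network searches over all single neurons, but not over two layers of neurons jointly.

### 1.1 Main Results

**Main Lower Bound (Informal).** *An explicit function of $d+2$ variables is a limit of ReLU networks with two hidden layers and norm $\mathrm{poly}(d)$. For ReLU networks of any width $m$ and any depth $L\le cd/\log d$, learning it by population gradient flow requires*
$$\text{training time}\ \ge\ 2^{cd}.$$
*With mean-field Langevin noise, fixed depth and polynomially many samples, wide networks require time $\exp(m/\mathrm{poly}(d))$.*

**Range of applicability.** All layers are trained. The results for gradient flow (GF), gradient descent (GD) and stochastic gradient descent (SGD) cover both the feature-learning and the kernel scalings. They use no injected noise, clipping or rounding. They assume zero initial output weights, and a number of samples and of gradient evaluations at least polynomial in the time horizon. The Langevin result uses random output weights, and its sample size does not grow with the horizon.

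**Comparison with earlier lower bounds.** To our knowledge, this is the first lower bound for a deep target of polynomial norm that holds at unlimited width in the feature-learning regime. Section 6 gives details.

| | Student network | Gradients | Target |
|---|---|---|---|
| Statistical-query type [4, 5, 6] | size or precision limited | noisy or rounded | small network |
| Depth separation [7, 8] | one hidden layer, limited size | any | two hidden layers |
| **This paper** | **any width, depth up to $cd/\log d$** | **exact, or Langevin** | **two hidden layers** |

## 2 Related Work

**Wide networks.** Global convergence theorems for deep networks at infinite width [9, 10] are asymptotic. Our results show that, in the model below, no such theorem can come with a rate polynomial in the norm of the target. Special targets with two hidden layers can be learned efficiently by layerwise training [11].

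**Hardness of gradient methods.** The bounds in [4, 5, 6] hide a small signal under gradient errors. Malach et al. [12] relate learnability by networks of polynomial size to approximation by shallower networks. Furman et al. [13] recently used hardness of parities for model classes of polynomial size. Lower bounds for unmodified SGD are known for single-index problems [14].

**Techniques.** We use the homogeneity identity of [1], and the kernel description of random networks of [15]. The observation that a small perturbation flips few ReLUs, and that random Jacobians have small sparse submatrices, comes from [16]. The free-energy barrier argument is classical; see [17]. Our correlation bound is an analytic version of the method of shifted partial derivatives from arithmetic circuit complexity [18].

## 3 Preliminaries

### 3.1 Notations

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and is the operator norm for matrices. A subscript set restricts coordinates. The letters $c,C$ denote positive absolute constants that may change from line to line. We assume throughout that $d\ge C$. We use Gaussian concentration and the standard norm bounds for Gaussian matrices without comment [19].

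### 3.2 Problem Setup

Let $u$ be uniform on the unit sphere of $\mathbb R^{d+2}$. Let $\mu$ be the law of $x=(u,1)/\sqrt2$, whose last coordinate provides biases. The target is
$$y(x)=\cos\Big(d^3\sum_{j=1}^d\cos\big(d^9\arccos u_j\big)\Big).$$
We write $\mathbb E_n$ for the average over $n$ independent samples from $\mu$. We allow $n=\infty$, which means $\mathbb E_\mu$. The losses are $\mathcal L_n=\frac12\mathbb E_n(f-y)^2$ and $\mathcal L_\mu=\frac12\mathbb E_\mu(f-y)^2$.

### 3.3 Models

The network has $L$ hidden layers of width $m$:
$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x;\Theta)=a^\top h_L .$$
Here $\sigma$ is the ReLU, $W=(W_1,\dots,W_L)$ and $\Theta=(a,W)$. The symbol $\gamma$ denotes the law of independent $\mathcal N(0,2/m)$ entries.

### 3.4 Optimization Algorithms

**Random initialization.** For GF, GD and SGD we take $W(0)\sim\gamma$ and $a(0)=0$.

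**Update rules.** GF is
$$\dot a=-\eta_a\nabla_a\mathcal L_n,\qquad \dot W_l=-\eta_l\nabla_{W_l}\mathcal L_n,$$
with any choice of $\sigma'(0)\in[0,1]$. GD takes discrete steps with the same rates. SGD uses independent batches of $b$ examples drawn with replacement, and we regard GD as $b=\infty$. Put
$$\eta_W=\max_l\eta_l,\qquad \eta=\max\{\eta_a,\sqrt{\eta_a\eta_W}\}.$$
The *training time* is $\eta t$ for GF, and $\eta K$ after $K$ steps.

Equal rates $1$ give the feature-learning scaling of [20], and $\eta_a=1$, $\eta_l=1/m$ give the kernel scaling. In both cases $\eta=1$ and the initial tangent kernel has expected trace $1$. By homogeneity, other initial variances and the output factors $m^{-p}$ of [1] only change the rates.

**Langevin dynamics.** Here all of $\Theta(0)$ has law $\gamma$, and
$$d\Theta=-(\nabla\mathcal L_n+\lambda\Theta)\,dt+\sqrt{2/\beta}\,dB,\qquad \beta=\frac m{2\lambda}.$$
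This is the mean-field temperature at which noise and weight decay alone preserve $\gamma$.

## 4 Lower Bounds

The target is easy to represent.

**Proposition 4.1.** *We have $|\mathbb E_\mu y^2-\frac12|\le2^{-d}$. For $L\ge2$, $\rho\in(0,1)$ and $m\ge d^C/\sqrt\rho$, some network satisfies $\sup_x|f-y|\le\rho$ and $\|a\|\prod_l\|W_l\|_F\le d^C2^L$.*

By [21], norm-constrained empirical risk minimization with $L=2$ therefore learns $y$ from polynomially many samples. The zero predictor has loss about $1/4$.

**Theorem 4.2 (GF).** *Let $T\ge1$, $N=d^LT\le2^{cd}$ and $N^C\le n\le\infty$. For every $m\ge1$, with probability at least $1-1/N$, every solution of GF satisfies*
$$\sup_x|f(x;\Theta(t))|\le\frac1N\quad\text{and}\quad \mathcal L_\mu(\Theta(t))\ge\frac14-\frac2N\qquad\text{whenever }\eta t\le T.$$

**Theorem 4.3 (GD and SGD).** *Take $T,N,n$ as in Theorem 4.2. Suppose that $\eta K\le T$, $\eta_a\le d^{-2L}$ and $Kb\ge N^C$. For every $m\ge1$, with probability at least $1-1/N$, the same two inequalities hold at all steps $0,\dots,K$.*

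**Theorem 4.4 (Langevin).** *Let $0<\lambda\le1$, $N=d^L/\lambda\le2^{cd}$ and $m,n\ge N^C$. For each $t\le\exp(m/N^C)$, with probability at least $1-1/N$,*
$$\mathcal L_\mu(\Theta(t))\ge\tfrac14-\tfrac1N .$$

The last theorem allows $\lambda$ so small that weight decay on the network of Proposition 4.1 is negligible.

For contrast, width does shorten the plateau when the target correlates with a single neuron. The following is a quantitative form of the mechanism in [2].

**Proposition 4.5.** *Let $L=1$, $n=\infty$ and all rates be $1$. Replace $y$ by any target with $|y|\le1$ and $|\mathbb E_\mu y\,\sigma(w_*\cdot x)|\ge2\rho$ for a unit vector $w_*$. Put $T=Cd\log(2/\rho)/\rho$. If $m\ge(C/\rho)^{d+3}$, then with probability at least $0.9$, GF reaches $\|f\|_{L^2(\mu)}\ge c\sqrt{\rho/T}$ by time $T$.*

## 5 Proof Sketch

### 5.1 Outline

The central quantity is the correlation of the last hidden layer with the labels,
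$$v(W)=\mathbb E_n[\,y\,h_L(x;W)\,].$$
Moving $W$ by $\varepsilon$ can change $h_L$ by order $\varepsilon$. We show that it changes $v$ by much less. The feedback between $a$ and $W$ is then too weak to start learning. This section states three estimates, proved in the appendices, and derives Theorems 4.2 and 4.3 from them in full.

### 5.2 Correlation Estimate

**Proposition 5.1.** *For all real polynomials $P,Q$ of degree at most $d$ and all Borel functions $F:\mathbb R^2\to[-1,1]$,*
$$\big|\mathbb E_\mu[\,y\,F(P(u),Q(u))\,]\big|\le2^{-d}.$$

The idea is that derivatives of $F(P,Q)$, multiplied by monomials, span a small space. A matrix built from Fourier coefficients therefore has low rank, which bounds the sum of its diagonal entries in absolute value.

### 5.3 Flatness of the Network

Call $\varepsilon$ *admissible* if $2^{-cd}\le\varepsilon\le d^{-CL}$ and $m,n\ge\varepsilon^{-C}$.

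**Lemma 5.2 (Large deviations).** *There is an absolute constant $C_0$ with the following property. For admissible $\varepsilon$, with probability at least $1-\varepsilon^{-9}n^{-1/2}$ over the training set,*
$$\gamma\big\{W:\|v(W)\|>d^{C_0L}\varepsilon^{9/8}\big\}\le e^{-m\varepsilon^2/8}.$$

A set of small measure can still lie close to a typical point. We exclude this by showing that the effect of any perturbation survives a slight resampling of the weights. Narrow networks are handled separately by Taylor expansion.

**Proposition 5.3 (Flatness).** *Let $d^L\le R\le2^{cd}$ and $n\ge R^C$. For every $m\ge1$ there is $\varepsilon\in[R^{-C},1]$ such that the following holds with probability at least $1-1/R$. Every $W$ with $\|W-W(0)\|_F\le\varepsilon$ satisfies*
$$\|v(W)\|\le\varepsilon/R,\qquad \max_l\|W_l\|\le d .$$

In this ball, $\|h_L\|\le d^L$ and $\|\nabla_Wf\|_F\le d^L\|a\|$.

### 5.4 Continuous Time Analysis

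*Proof of Theorem 4.2.* Apply Proposition 5.3 with $R=N^3$. The homogeneity identity for the output layer reads
$$\frac{d}{dt}\|a\|^2=2\eta_a\big(a\cdot v(W)-\mathbb E_nf^2\big).\tag{1}$$
While $W$ stays in the ball and $\eta t\le T$, this gives $\|a\|\le\eta_at\varepsilon/R$. Hence $|f|\le d^LT/R\le1/N$ and $|f-y|\le2$. It follows that
$$\|W(t)-W(0)\|_F\le2\eta_a\eta_Wt^2d^L\varepsilon/R<\varepsilon .$$
So $W$ does not leave the ball. The loss bound follows from Proposition 4.1. ∎

### 5.5 Discrete Time Analysis

*Proof of Theorem 4.3.* Apply Proposition 5.3 with $R=N^6$, and put $\alpha=K\eta_aN^2\varepsilon/R$. Stop at step $K$, or earlier when $\|a\|$ first exceeds $\alpha$. By induction, $|f|\le d^L\alpha\le1/N$ as long as $\|a\|\le\alpha$, and $W$ moves by at most $2K\eta_Wd^L\alpha\le\varepsilon$ up to the stopping time.

Let $\hat v$ and $\hat\Sigma$ be the batch averages of $yh_L$ and $h_Lh_L^\top$. The update is $a^+=a+\eta_a(\hat v-\hat\Sigma a)$. Since $\eta_a\|\hat\Sigma\|\le1$,
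$$\|a^+\|^2\le\|a\|^2+2\eta_a\,a\cdot\hat v+2\eta_a^2\|\hat v\|^2 .$$
Given the past, $\hat v$ has mean $v(W)$ and total variance at most $d^{2L}/b$. So at the stopping time
$$\mathbb E\|a\|^2\le\frac{2K\eta_a\alpha\varepsilon}R+2K\eta_a^2\Big(\frac{\varepsilon^2}{R^2}+\frac{d^{2L}}b\Big)\le\frac{5\alpha^2}{N^2}.$$
Markov's inequality completes the proof. ∎

## 6 Comparison with Statistical Query Bounds

The arguments of [5, 6] compare noisy training with a run that ignores the labels. Let $\chi$ bound the mean squared correlation between a randomly rotated target and any fixed function of unit norm. With bounded gradients, these arguments give a training time of order $1/(\beta\chi)$. In the mean-field scaling $\beta$ is proportional to $m$. The bound therefore deteriorates with width, and it gives nothing for exact gradients.

An argument based on $\chi$ alone cannot prove Theorem 4.2. Its standard hard examples are high-frequency ridge functions [4]. These have inverse-polynomial correlation with one neuron, so Proposition 4.5 applies to them. Proposition 5.1 instead controls a supremum over an entire nonlinear class. This is why our Langevin bound improves as $m$ grows.

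## 7 Conclusion

A small norm makes a deep target statistically easy, and fast training would certify generalization. Yet no width need make training fast.

Several cases remain open: noise-free training with random output weights, layers of very different widths, and normalized optimizers such as Adam. Theorems 4.2 and 4.3 also say nothing about horizons beyond a small power of $n$ or of $Kb$, where sampling noise can move the network. We have not optimized any constants.

## A Proof Details of the Target Function

**Lemma A.1.** *Let $P_1,\dots,P_k$ be real trigonometric polynomials on the torus $\mathbb T^d$, of degree at most $q\ge1$ in each variable. Let $\psi=F(P_1,\dots,P_k)\in L^2(\mathbb T^d)$ with $F$ Borel. For integers $s\ge1$, $\nu=18s^2d$ and $M\ge q\nu$,*
$$\sum_{\xi\in\{-s,\dots,s\}^d}|\hat\psi(M\xi)|\le6^{d/2}(\nu+1)^{k/2}\|\psi\|_2 .$$

*Proof.* Smooth functions are dense in $L^2$ of the law of $(P_1,\dots,P_k)$, so we may assume that $F$ is smooth. Let $p(z)=(1-z^2/9s^2)^{9s^2}$. Then $p(0)=1$, and $0\le p(z)\le e^{-z^2}$ for $|z|\le3s$.

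Let $\mathcal D_\xi$ multiply the Fourier coefficient at $\zeta$ by $\prod_jp(\zeta_j/M-\xi_j)$. It is a differential operator of order $\nu$. Put $t=q\nu$. By the chain rule, $\mathcal D_\xi\psi$ is a sum of terms $(\partial^\iota F)(P_1,\dots,P_k)\,Q_\iota$ with $|\iota|\le\nu$, where $Q_\iota$ has degree at most $t$ in each variable. Hence the functions
$$e^{i\alpha\cdot\theta}\,\mathcal D_\xi\psi,\qquad \xi\in\{-s,\dots,s\}^d,\quad\alpha\in\{1,\dots,t\}^d,$$
lie in a space of dimension at most $(\nu+1)^k(3t)^d$.

This dimension bounds the rank of the square matrix of their Fourier coefficients at the frequencies $M\xi'+\alpha'$:
$$\Gamma_{(\xi,\alpha),(\xi',\alpha')}=\hat\psi(M\xi'+\alpha'-\alpha)\prod_jp\Big(\xi'_j-\xi_j+\frac{\alpha'_j-\alpha_j}M\Big).$$
The frequencies $M\xi'+\alpha'$ are distinct, and $\sum_{j\in\mathbb Z}e^{-2(z-j)^2}\le2$. Summing first over $\xi$ gives $\|\Gamma\|_F^2\le(2t)^d\|\psi\|_2^2$. The diagonal entries are $\hat\psi(M\xi)$, and their absolute sum is at most the nuclear norm. Thus
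$$t^d\sum_\xi|\hat\psi(M\xi)|\le\sqrt{\operatorname{rank}\Gamma}\;\|\Gamma\|_F ,$$
which is the claim. ∎

*Proof of Proposition 5.1.* Write $u=(z,\sqrt{1-\|z\|^2}\,\omega)$. Then $z$ is uniform in the unit ball of $\mathbb R^d$, and $\omega$ is an independent point of the circle. Condition on $\omega$. Now $P=P_1(z)+\sqrt{1-\|z\|^2}\,P_2(z)$ with $P_1,P_2$ of degree at most $d$, and likewise for $Q$.

Substitute $z_j=\cos\theta_j$. Relative to the uniform probability on $\mathbb T^d$, the density of $\theta$ is
$$w=\pi^d\,\mathbf 1_{\|z\|\le1}\prod_j|\sin\theta_j|\big/\operatorname{vol}(\text{ball})\le(\pi\sqrt d/2)^d .$$
So $\psi=wF(P,Q)$ has $\|\psi\|_1\le1$ and $\|\psi\|_2\le(\pi\sqrt d/2)^{d/2}$. It is a Borel function of six trigonometric polynomials of degree at most $d$ in each variable: $P_1,P_2,Q_1,Q_2,\|z\|^2$ and $\prod_j\sin^2\theta_j$.

Let $A\in\{d^3,2d^3\}$, $M=d^9$ and $s=6d^3$. We use the Bessel expansion
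$$e^{iA\cos M\theta}=\sum_{r\in\mathbb Z}i^rJ_r(A)e^{irM\theta}.$$
Landau's inequality [22] gives $|J_r(A)|\le A^{-1/3}\le1/d$ for all $r$. For $|r|>s$ we have $|J_r(A)|\le(A/2)^{|r|}/|r|!\le2^{-|r|}$. Truncating each of the $d$ factors at $|r|\le s$ therefore changes their product by at most $d2^{2-s}$. Lemma A.1 yields
$$\Big|\int\psi\prod_je^{iA\cos M\theta_j}\Big|\le d^{-d}\,6^{d/2}(648d^7+1)^3\Big(\frac{\pi\sqrt d}2\Big)^{d/2}+d2^{2-s}\le2^{-d}.$$
Take real parts with $A=d^3$. ∎

*Proof of Proposition 4.1.* The case $A=2d^3$, $F=1$ above gives the claim on $\mathbb E_\mu y^2$.

The inner function of $y$ is a Chebyshev polynomial on $[-1,1]$, and the outer function is $\cos(d^3\,\cdot)$ on $[-d,d]$. Their first two derivatives are bounded by $d^C$. Interpolate both linearly on grids of $d^C/\sqrt\rho$ points. Each interpolant has the form $c_0+\sum_ic_i\sigma(\cdot-t_i)$ with $\sum_i|c_i|\le d^C$, whatever the mesh.

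Their composition is a network with two hidden layers, where one constant neuron per layer carries the biases. Multiply the incoming weights of each nonconstant neuron by $\sqrt{|c_i|}$, and divide its outgoing weights by the same number. All Frobenius norms are then at most $d^C$. Further layers copy $\sigma(f)$ and $\sigma(-f)$. ∎

## B Proof Details of Lemma 5.2

We take $n$ finite. The case $n=\infty$ follows by letting $n\to\infty$. Write $\bar\varepsilon=C^L\varepsilon$.

### B.1 Kernels and the training set

For standard normal variables $g,g'$ with correlation $\rho$, let $\kappa(\rho)=2\mathbb E\sigma(g)\sigma(g')$. By [15], $\kappa(\rho)=\sum_kc_k\rho^k$ with $c_k\ge0$, $\sum_kc_k=1$ and $c_1=\frac12$. Also $\kappa'(\rho)=1-\arccos(\rho)/\pi$.

Call a kernel *simple* if it is a convex combination of the powers $(x\cdot x')^j$, $j\ge0$. The kernels $k_0=x\cdot x'$ and $k_l=\kappa(k_{l-1})$ are simple, and so are their powers. The inequality $1-\kappa(1-e)\ge e-e^{3/2}/3$ on $[0,1]$ gives, by induction,
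$$0\le k_l(x,x')\le1-(l+2)^{-2}\qquad\text{if }x\cdot x'\le\tfrac34.\tag{2}$$

The operator of $k_l$ on $L^2(\mu)$ has trace $1$ and is scalar on each space of spherical harmonics. Let $\phi_l$ be the feature map of its part with eigenvalues at least $\varepsilon^2$. Then $\phi_l$ has dimension at most $\varepsilon^{-2}$ and constant norm at most $1$. The remainder $k_l-\phi_l\cdot\phi_l$ has $L^2(\mu\otimes\mu)$ norm at most $\varepsilon$. Each space of harmonics of degree at least $d$ has dimension at least $2^d$, so the coordinates of $\phi_l$ are polynomials of degree at most $d$.

With probability at least $1-\varepsilon^{-9}n^{-1/2}$, the following hold for all $l<L$ and $r\le d$.

- **(S1)** $\|\mathbb E_n[y\,x^{\otimes r}\sigma(w\cdot\phi_l+b)]\|\le\varepsilon^2$ whenever $\|w\|^2+b^2\le1$.
- **(S2)** $n^{-2}\sum_{i\ne j}|k_l(x_i,x_j)-\phi_l(x_i)\cdot\phi_l(x_j)|\le2\varepsilon$.
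- **(S3)** At most $\varepsilon^4n^2$ pairs $(i,j)$ have $x_i\cdot x_j>3/4$.

For (S1), test against a unit tensor. The population value is at most $2^{1-d}$ by Proposition 5.1. The expected uniform deviation is at most $C/\sqrt n$, by symmetrization and contraction after writing $4\alpha\beta=(\alpha+\beta)^2-(\alpha-\beta)^2$. Then apply Markov's inequality. Conditions (S2) and (S3) follow from Chebyshev's inequality, since $\Pr(x\cdot x'>3/4)\le e^{-d/8}$. Fix such a training set.

For a function $\varphi$ with values in a Euclidean space, define the seminorm
$$[\![\varphi]\!]=\sup_{r\ge0}\big\|\mathbb E_n[\,y\,x^{\otimes r}\otimes\varphi\,]\big\|\le\|\varphi\|_\infty .$$
The square of its $r$-th term is $n^{-2}\sum_{i,j}y_iy_j(x_i\cdot x_j)^r\,\varphi(x_i)\cdot\varphi(x_j)$. By (S3), terms with $r>d$ are at most $2\varepsilon^2\|\varphi\|_\infty$. With (S1) this gives $[\![1]\!]\le2\varepsilon^2$. The same formula shows that if the Gram kernel of $\psi$ is uniformly within $\delta$ of a simple kernel, then
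$$[\![\psi\otimes\varphi]\!]\le[\![\varphi]\!]+\sqrt\delta\,\|\varphi\|_\infty.\tag{3}$$

### B.2 Typical weights

Call $(W_1,\dots,W_l)$ *typical* if, for all $i\le l$,
$$\|W_i\|\le4,\qquad\sup_{x,x'}|h_i(x)\cdot h_i(x')-k_i(x,x')|\le\varepsilon^4 .$$
This has probability at least $1-\varepsilon$. Indeed, fix $x,x'$ and condition on the previous layer. The new Gram entries are averages of $m$ subexponential variables, so they deviate from their means by more than $\varepsilon^5$ with probability at most $Ce^{-cm\varepsilon^{10}}$. The means are Lipschitz in the previous Gram entries, so the errors total at most $C^L\varepsilon^5$. A union bound over an $\varepsilon^5$-net gives uniformity.

Let $\mathcal E_l$ be the event that $(W_1,\dots,W_l)$ is within Frobenius distance $\varepsilon$ of a typical point. Gaussian isoperimetry gives $\gamma(\mathcal E_l^c)\le e^{-m\varepsilon^2/4}$. On $\mathcal E_l$, the function $h_l$ is uniformly within $\bar\varepsilon$ of the features of that typical point.

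### B.3 Two probabilistic inequalities

Let $g,\tilde g$ be centered Gaussian vectors whose covariances $\Sigma,\tilde\Sigma$ have the same diagonal. For real weights $\psi_i$,
$$\log\mathbb Ee^{\sum_i\psi_i\sigma(g_i)}\le\log\mathbb Ee^{\sum_i\psi_i\sigma(\tilde g_i)}+\frac12\sum_{i\ne j}|\psi_i\psi_j|\,|\Sigma_{ij}-\tilde\Sigma_{ij}|.\tag{4}$$
To see this, smooth $\sigma$ while keeping $|\sigma'|\le1$, and interpolate the covariances linearly as in Slepian's lemma. Gaussian integration by parts bounds the derivative of the logarithm by the last term of (4).

Next, let $\xi_1,\dots,\xi_m$ be i.i.d. in a Hilbert space, with $\mathbb Ee^{\|\xi\|/B}\le2$ and $\mathbb E\|\xi\|\le\delta B$. With probability at least $1-2e^{-m\varepsilon^2}$,
$$\Big\|\frac1m\sum_j\xi_j-\mathbb E\xi\Big\|\le CB(\delta^{1/4}\varepsilon+\varepsilon^2).\tag{5}$$
Indeed, Cauchy–Schwarz gives $\mathbb E\|\xi\|^p\le\sqrt\delta\,(CB)^pp!$ for $p\ge2$. Now use Bernstein's inequality in Hilbert space [23]: centered moments at most $\frac12p!\,V^2H^{p-2}$ imply the tail bound $2\exp(-mt^2/2(V^2+Ht))$ at level $t$.

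### B.4 Induction over the layers

Put $X_l=[\![h_l]\!]+[\![\,\|h_l\|^2\,]\!]$, so that $X_0\le4\varepsilon^2$. Condition on the first $l-1$ layers. Assume that $\mathcal E_{l-1}$ holds and that $X_{l-1}\le d^{C_0L}\varepsilon^{9/8}$.

Write $h=h_{l-1}$, $\hat h=h/\|h\|$, and $h^0$ for the features of the nearby typical point. Let $g_j=w_j\cdot h$ with independent standard Gaussian vectors $w_j$. For fixed $r\le d$ define
$$Z_j=\mathbb E_n[y\,x^{\otimes r}\sigma(g_j)],\qquad Y_j=\mathbb E_n[y\,x^{\otimes r}\sigma(g_j)^2].$$
The $r$-th terms of the two seminorms in $X_l$ are $(\frac2m\sum_j\|Z_j\|^2)^{1/2}$ and $\|\frac2m\sum_jY_j\|$.

**Step 1: $\|Z\|$ has subgaussian norm at most $C\sqrt{\bar\varepsilon}$.** Replacing $h$ by $\hat h$ changes $Z$ by a variable of subgaussian norm $C\bar\varepsilon$. So assume that each $g(x_i)$ has variance $1$.

Let $\tilde g_i=\xi\cdot\phi_{l-1}(x_i)+s\zeta_i$, where $\xi$ and the $\zeta_i$ are independent standard Gaussians and $s^2=1-\|\phi_{l-1}\|^2$. Define $\tilde Z$ from $\tilde g$ in the same way. By (S1), $\|\mathbb E[\tilde Z\mid\xi]\|\le\varepsilon^2(1+\|\xi\|)$. The norm of $\tilde Z-\mathbb E[\tilde Z\mid\xi]$ has conditional mean and Lipschitz constant in $\zeta$ at most $n^{-1/2}$. Thus $\|\tilde Z\|$ has subgaussian norm at most $C\varepsilon$.

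By (S2), $n^{-2}\sum_{i\ne j}|\Sigma_{ij}-\tilde\Sigma_{ij}|\le C\bar\varepsilon$. Let $U$ be a standard Gaussian tensor, and put $G_i=U\cdot x_i^{\otimes r}$. Apply (4) with $\psi_i=\theta y_iG_i/n$. Average over $U$ and use Cauchy–Schwarz:
$$\Big(\mathbb Ee^{\theta^2\|Z\|^2/2}\Big)^2\le\mathbb Ee^{2\theta^2\|\tilde Z\|^2}\cdot\mathbb E\exp\Big(\frac{\theta^2}{n^2}\sum_{i\ne j}G_i^2\,|\Sigma_{ij}-\tilde\Sigma_{ij}|\Big).$$
For $\theta^2=c/\bar\varepsilon$ both factors are bounded, the second by Jensen's inequality.

**Step 2: the mean of $\|Z\|^2$.** The power series of $\kappa$ gives
$$2\mathbb E\|Z\|^2\le\sup_{k\ge0}\,[\![\,\|h\|^{1-k}h^{\otimes k}\,]\!]^2 .$$
For $k>d^4$ the seminorm is at most $C\varepsilon^2$. This is because, by (2), $|\hat h(x_i)\cdot\hat h(x_j)|\le1-\frac12(L+2)^{-2}$ outside the pairs counted in (S3).

For $k\le d^4$ we expand, uniformly in $x$:
$$\|h\|^{1-k}h^{\otimes k}=\Big(1+\tfrac{1-k}2(\|h\|^2-1)\Big)(h^0)^{\otimes k}+\sum_{i=1}^k(h^0)^{\otimes(i-1)}\otimes(h-h^0)\otimes(h^0)^{\otimes(k-i)}+O(d^8\bar\varepsilon^2).$$
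Inequality (3) removes the factors $h^0$ at a cost of $d^C\varepsilon^2$. It also gives $[\![h^0]\!]\le3\varepsilon^2$. Therefore
$$(2\mathbb E\|Z\|^2)^{1/2}\le d^C(X_{l-1}+\bar\varepsilon^2)\le\varepsilon ,$$
where the last step uses admissibility.

**Step 3: the variable $Y$.** Its norm is subexponential with norm at most $C$, and $\|2\mathbb EY\|\le X_{l-1}$. For unit variances, $\mathbb E\sigma(g)^2\sigma(g')^2$ is a Lipschitz function of the correlation, with nonnegative power series coefficients summing to $\frac32$. Hence $\mathbb E\|Y\|^2\le\frac32[\![1]\!]^2+C\bar\varepsilon\le C\bar\varepsilon$.

**Step 4: conclusion.** Apply (5) to $\|Z_j\|^2$ with $B=C\bar\varepsilon$ and $\delta=\varepsilon$. Apply it to $Y_j$ with $B=C$ and $\delta=C\sqrt{\bar\varepsilon}$. On $\mathcal E_l$, the terms with $r>d$ are $O(\varepsilon^2)$. So on $\mathcal E_l$, outside conditional probability $4(d+1)e^{-m\varepsilon^2}$,
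$$X_l\le d^C\big(X_{l-1}+C^L\varepsilon^{9/8}\big).$$
These constants do not depend on $C_0$. Iterating gives $X_l\le d^{C_0L}\varepsilon^{9/8}$ for all $l\le L$, for a suitable $C_0$. The total failure probability is at most $L(4d+5)e^{-m\varepsilon^2/4}\le e^{-m\varepsilon^2/8}$. Finally, $\|v\|\le X_L$. ∎

## C Proof Details of Proposition 5.3

With probability at least $1-Le^{-d}$, all $\|W_l(0)\|\le d-1$. We again take $n$ finite. The case $n=\infty$ follows because $v$ converges locally uniformly, and our $\varepsilon$ does not depend on $n$. The constants $C_1,C_2,C_3$ below are chosen large in this order, before $C$ and $c$.

### C.1 Wide networks: $m\ge R^{C_2}$

Put $\varepsilon=R^{-C_1}$, $t=\varepsilon^{1/72}$ and $\tau=t^8$. Let $W^0=W(0)$, and let $W^1=\sqrt{1-\tau}\,W^0+\sqrt\tau\,\Xi$ with an independent $\Xi\sim\gamma$. For $\|\Delta\|_F\le\varepsilon$, let $e^i_l$ and $p^i_l$ be the changes in $h_l$ and $z_l$ when $W^i$ is replaced by $W^i+\Delta$.

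Let $\mathcal G$ be the event that $W^0$ is typical and all $\|\Xi_l\|\le4$. It has probability at least $1-2\varepsilon$. We claim that
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sup_\Delta\mathbb E_n\|e^1_L-e^0_L\|\Big]\le C^Lt^{1/8}\varepsilon.\tag{6}$$
All expectations in the proof of (6) are restricted to $\mathcal G$. When we integrate over layer $l$, we keep only the restrictions on quantities that are being conditioned on. Symbols without a superscript refer to $W^0$.

**Reduction to neurons near their kink.** On $\mathcal G$ we have $\|p_l\|\le C^L\varepsilon$ and
$$\|e^1_l-e_l\|\le C\|e^1_{l-1}-e_{l-1}\|+C^L\sqrt\tau\,\varepsilon+\|r_l\|,$$
where
$$r_l=\sigma(z^1_l+p_l)-\sigma(z^1_l)-\sigma(z_l+p_l)+\sigma(z_l).$$
Fix $l$ and put $\delta=z^1_l-z_l$. Coordinatewise, $|r_{l,j}|\le\min(|p_{l,j}|,|\delta_j|)$, and $r_{l,j}=0$ if $|z_{l,j}|>|p_{l,j}|+|\delta_j|$.

Let $S_l(x)=\{j:|z_{l,j}(x)|\le2t/\sqrt m\}$, so that $\mathbb E|S_l(x)|\le Ctm$. Let $\omega_j$ be the fraction of training points with $j\in S_l(x)$. Call $j$ *exceptional* if $\omega_j>\sqrt t$. We split the nonzero coordinates of $r_l$ into four groups.

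1. *Coordinates with $|\delta_j|>t^2/\sqrt m$.* Given the lower layers, $\sqrt m\,\delta_j$ is centered Gaussian with standard deviation at most $C^Lt^4\le t^3$. This group has expected norm at most $\varepsilon^2$.
2. *Other coordinates with $|p_{l,j}|\ge t/\sqrt m$.* Here $|r_{l,j}|\le t|p_{l,j}|$, so this group has norm at most $C^Lt\varepsilon$.
3. *Other exceptional coordinates.* Each has size at most $m^{-1/2}$.
4. *The rest.* They lie in $S_l(x)$, are not exceptional, and satisfy $|r_{l,j}|\le|p_{l,j}|$.

For group 3, draw $k=1200$ training indices independently. Except with probability $k^2(n^{-1}+2e^{-d/8k^2})$, the corresponding points $u$ have pairwise inner products at most $1/2k$ in absolute value. Since $k_{l-1}\succeq2^{-L}k_0$, the Gram matrix of their features is then at least $C^{-L}I$. The Gaussian density bound gives
$$\mathbb E\,\omega_j^k\le(C^Lt)^k+k^2(n^{-1}+2e^{-d/8k^2})\le2t^{3k/4}.$$
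So $j$ is exceptional with probability at most $2t^{k/4}\le\varepsilon^4$, and group 3 has expected norm at most $\varepsilon^2$.

**The fourth group.** Write $e_q=\sigma'(z_q)p_q+\rho_q$, with a coordinatewise product. Then $\|\rho_q\|\le C^L\varepsilon$. The vector $\rho_q$ is supported where $|z_{q,j}|\le|p_{q,j}|$, hence on at most $|S_q(x)|+tm$ coordinates. Unrolling the layers gives
$$p_l=\Delta_lh_{l-1}+W_lG(x)\Delta+\sum_{q<l}W_lJ_q(x)\rho_q+O(C^L\varepsilon^2).\tag{7}$$
Here $G$ and $J_q$ are the Jacobians of $h_{l-1}$ with respect to the weights and to $h_q$. They have norm at most $C^L$ and do not depend on $W_l$.

For inputs $x,x'$ put $S=S_l(x)$ and $S'=S_l(x')$. Define
$$K_1(x)=\max_{q<l}\ \max_{|Q|\le|S_q(x)|+tm}\|(W_lJ_q(x))_{S,Q}\|,$$
$$K_2(x,x')=\big\|(W_lG(x)G(x')^\top W_l^\top)_{S\setminus S',\,S'}\big\|,$$
with both equal to zero if $l=1$. We show that both have expectation at most $C^Lt^{1/4}$.

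Let $\Pi$ project onto the span of $h_{l-1}(x)$ and $h_{l-1}(x')$. Condition on the lower layers and on $W_l\Pi$. This fixes $S$ and $S'$, and leaves the rows of $W_l(I-\Pi)$ independent and Gaussian. By Cauchy–Schwarz, the rows of $W_l\Pi$ in $S$ have expected total squared norm at most $C\sqrt t$, which settles their contribution.

For $K_1$, the remaining part is a Gaussian matrix of size $|S|\times|Q|$ with row covariance at most $C^LI/m$. A union bound over $Q$ of the maximal size bounds its expected largest norm by
$$C^Lm^{-1/2}\Big(\sqrt{|S|}+\sqrt{|Q|\log(em/|Q|)}\Big).$$
For $K_2$, condition also on the rows in $S'$. The rows in $S\setminus S'$ remain Gaussian, and give $C^Lm^{-1/2}(\sqrt{|S|}+\sqrt{|S'|})$. Jensen's inequality now proves both bounds.

Let $b(x)$ be any vectors of norm at most $1$ supported on the nonexceptional part of $S_l(x)$. For each $x$, averaging over training points $x'$ gives
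$$\mathbb E_n\|b(x)_{S'}\|^2=\sum_jb_j(x)^2\omega_j\le\sqrt t .$$
Expand the squared norms below as averages over pairs $x,x'$, and split $b(x)=b(x)_{S\setminus S'}+b(x)_{S'}$. This gives
$$\|\mathbb E_n[b\otimes h_{l-1}]\|^2+\|\mathbb E_n[G^\top W_l^\top b]\|^2\le C^Lt^{1/4}+\mathbb E_n\mathbb E_nK_2 .$$
By (7), uniformly in $\Delta$ and $b$,
$$\mathbb E_n[b\cdot p_l]\le C^L\varepsilon\Big(t^{1/8}+(\mathbb E_n\mathbb E_nK_2)^{1/2}+\mathbb E_nK_1\Big).$$
Taking the supremum over $b$ bounds group 4. Summing over the layers proves (6).

**From large deviations to the whole ball.** Let $\Delta$ be a measurable maximizer of $\|v(W^0+\Delta)\|$ over the ball. It is independent of $\Xi$. Apply Lemma 5.2 with $\varepsilon_1=3\varepsilon/\sqrt\tau=3\varepsilon^{17/18}$, and let $\mathcal B$ be the set of weights in that lemma.

Given $W^0$ and the data, $W^1+\Delta$ is a shift of a Gaussian vector with coordinate variance $2\tau/m$. Cauchy–Schwarz with the likelihood ratio, followed by Jensen's inequality, gives
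$$\Pr(W^1+\Delta\in\mathcal B)\le\gamma(\mathcal B)^{1/2}e^{m\varepsilon^2/4\tau}\le e^{-m\varepsilon^2/4\tau}.$$
The points $W^0$ and $W^1$ have law $\gamma$, so they also avoid $\mathcal B$ except with negligible probability. Apply Markov's inequality to (6). With probability at least $1-1/2R$,
$$\begin{aligned}\|v(W^0+\Delta)\|&\le\|v(W^0)\|+\|v(W^1)\|+\|v(W^1+\Delta)\|+\mathbb E_n\|e^1_L-e^0_L\|\\&\le Cd^{C_0L}\varepsilon^{17/16}+4RC^L\varepsilon^{1+1/576}\le\varepsilon/R .\end{aligned}$$

### C.2 Narrow networks: $m<R^{C_2}$

Put $\varepsilon=R^{-C_3}$. In the ball, every preactivation moves by at most $R\varepsilon$. Call $x$ *stable* if all initial preactivations exceed $R\varepsilon$ in absolute value, in every layer whose input is nonzero. For stable $x$, the map $W\mapsto h_L(x;W)$ is multilinear or zero on the ball. Its first-order Taylor remainder is then at most $R^3\varepsilon^2$. For other $x$ the remainder is at most $2R\varepsilon$.

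Given $h_{l-1}\ne0$, the ratio $\|h_l\|^2/\|h_{l-1}\|^2$ has the law of $2\chi^2_B/m$, where $B\sim\mathrm{Bin}(m,\frac12)$. Hence $\mathbb E[\|h_l\|^{-1/2};\,h_l\ne0]\le C^l$. Markov's inequality for $|z_{l,j}|^{-1/2}$ shows that $x$ is unstable with probability at most $C^Lm^{5/4}\sqrt{R\varepsilon}$. For large $C_3$, the average remainder is therefore at most $\varepsilon/2R$ throughout the ball, with probability at least $1-1/4R$.

It remains to bound the constant and linear terms. Let $\Phi(x)=(h_L,\partial_Wh_L)$ at initialization, viewed as one vector. The kernel $\mathbb E\,\Phi(x)\cdot\Phi(x')$ is rotation invariant in $u$, and its trace is some $V\le mR^2$. Let $\lambda_j$ be its eigenvalue on the harmonics of degree $j$, and let $D_j$ be their dimension. Then $\sum_j\lambda_jD_j=V$.

A harmonic of unit $L^2$ norm is bounded by $\sqrt{D_j}$. So for $j\le d$, Proposition 5.1 shows that the projection of $y$ has squared norm at most $4^{-d}D_j$. For $j>d$ we have $\lambda_j\le2^{-d}V$. Therefore
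$$\mathbb E\|\mathbb E_n[y\Phi]\|^2\le V(2^{1-d}+n^{-1}).$$
By Markov's inequality, the constant and linear terms total at most $\varepsilon/2R$ with probability at least $1-1/4R$. ∎

## D Proof Details of Langevin Dynamics

Take $\varepsilon=N^{-C_4}$ and $\delta=d^{C_0L}\varepsilon^{17/8}$. Choose $C_4$ so large that $\varepsilon$ is admissible, $\delta\le1/4N$ and $4\beta\delta\le m\varepsilon^2/50$. Let
$$H(\Theta)=\max\{\mathbb E_n[yf],\ \mathbb E_\mu[yf]\}.$$
Apply Lemma 5.2 to the sample and to the population, and integrate over the Gaussian vector $a$. Outside a set of training samples of probability $1/4N$, this gives $\gamma(H\ge\delta)\le4e^{-m\varepsilon^2/8}$.

The diffusion does not explode, because homogeneity gives $-\Theta\cdot\nabla\mathcal L_n\le(L+1)/4$. It is reversible for the finite measure
$$d\pi=\exp\big(\beta\,\mathbb E_n[yf]-\tfrac\beta2\mathbb E_nf^2\big)\,d\gamma .$$
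Its Dirichlet form is $\beta^{-1}\int\|\nabla\varphi\|^2d\pi$. The spectral theorem gives
$$\int\mathbb E_\Theta\big(\varphi(\Theta(t))-\varphi(\Theta)\big)^2d\pi\le\frac{2t}\beta\int\|\nabla\varphi\|^2d\pi .$$
Take $\varphi=\min\{1,(H/\delta-1)_+\}$. Its gradient is supported on $\{\delta\le H\le2\delta\}$, where $d\pi\le e^{2\beta\delta}d\gamma$.

Let $\mathcal A$ be the set on which $|\mathbb E_n[yf]|$, $|\mathbb E_\mu[yf]|$ and $\frac12\mathbb E_nf^2$ are at most $\delta$. Since $\mathbb E_\gamma f(x)^2=2/m$, we have $\gamma(\mathcal A^c)\le1/4N$. On $\mathcal A$ we have $\varphi=0$ and $d\gamma\le e^{2\beta\delta}d\pi$. Also $\mathbb E_\gamma\|\nabla H\|^4\le C^L$. By Cauchy–Schwarz,
$$\Pr\big(\Theta(0)\in\mathcal A,\ H(\Theta(t))\ge2\delta\big)\le\frac{C^Lt}{\beta\delta^2}\,e^{4\beta\delta-m\varepsilon^2/16}.$$
This is at most $1/4N$ for $t\le e^{m\varepsilon^2/50}$. Finally, $\mathcal L_\mu\ge\frac12\mathbb E_\mu y^2-H$. This proves Theorem 4.4. ∎

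## E Proof Details of Proposition 4.5

By symmetry, assume that the correlation is positive. Let $g(w)=\mathbb E_\mu[y\sigma(w\cdot x)]$ and $g_t(w)=\mathbb E_\mu[(y-f_t)\sigma(w\cdot x)]$. Both are $C^1$ away from $0$. Suppose that $\|f_t\|_{L^2}\le\theta=c\sqrt{\rho/T}$ on $[0,T]$. Then $\|\nabla g_t-\nabla g\|\le\theta$.

Each neuron obeys $\dot a_j=g_t(w_j)$ and $\dot w_j=a_j\nabla g_t(w_j)$. Hence $\|w_j\|^2=\|w_j(0)\|^2+a_j^2$. While $a_j\ge0$, the direction $\hat w_j$ satisfies $\frac d{dt}g(\hat w_j)\ge-\theta^2/4$.

A neuron whose direction starts within $\rho$ of $w_*$ therefore keeps $g_t(\hat w_j)\ge\rho/2$. It follows that $a_j(T)\ge\|w_j(0)\|\sinh(\rho T/2)$. With probability at least $0.9$, these neurons have total initial squared norm at least $(\rho/3)^{d+3}$. But (1) gives $\|a(T)\|^2\le T/2$, which is a contradiction for large $C$. ∎
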